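# OPTIMAL KERNELS AMONG CONVOLUTION POWERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolution power kernel is the density of the mean of $m$ i.i.d. random variables. We ask which law of these variables gives the most efficient density estimator. Equivalently, we minimize the $\mathbb L^2$-norm of an $m$-th convolution power at given variance. For $m=1$ the answer is the Epanechnikov parabola. We solve the problem for every $m\ge2$. The optimal law is unique up to affine maps. It is uniform for $m=2$. For $m\ge3$ it is a U-shaped density on an interval, with singularities of order $2/m-1$ at the endpoints, and both this density and the sharp constant are expressed through the Riemann map of an explicit domain. As $m$ grows, the optimal law tends to a symmetric two-point law, and we obtain three terms of the expansion of the constant.

**Keywords.** Conformal mapping. Convolution powers. Density estimation. Optimal kernels. Rényi entropy.

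## 1. Introduction

Suppose that a density $f$ on $(0,+\infty)$ is to be estimated from an i.i.d. sample $X_1,\dots,X_n$. To avoid boundary effects, Comte and Genon-Catalot (2012) introduced the estimator

$$\hat f_m(x)=\frac1{nx}\sum_{i=1}^nK_m\Big(\frac{X_i}x\Big),\qquad K_m(u)=mK^{\star m}(mu),\tag{1}$$

where $K$ is a density with mean 1 and variance $v$, and $\star$ denotes convolution. They work out the uniform, Gamma and inverse Gaussian cases, in which $K_m$ can be computed. Which $K$ is best? The bias of (1) is governed by $v/m$ and its variance by $\|K_m\|_2^2$, so the problem is to minimize $\|K^{\star m}\|_2$ when $v$ is given.

For $m=1$ this is the classical problem of the optimal kernel, whose solution is a parabola: see Hodges and Lehmann (1956) and Epanechnikov (1969). We know of no solution for any $m\ge2$. The case $m=2$, for densities on $[-1,1]$, arises in a study of functional data by Nembe (2026), where it is left aside. Jaye *et al.* (2020) study the opposite problem of maximizing a norm of $K^{\star m}$ when the same norm of $K$ is given.

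More is known when the support is prescribed instead of the variance. White (2024) computes the minimum to high accuracy for $m=2$. For general exponents, and without a sign constraint, this is the point evaluation problem in Paley–Wiener spaces of Brevig *et al.* (2024). Ortega-Cerdà, Radchenko and Seip (2026) describe its extremal function $\varphi_p$ by comparing two conformal maps, attached to $x^2|\varphi_p(x)|^p$ and to $|\sin\pi x|^p$. Theirs is the closest work. The map $\Theta$ used below is the counterpart of their comparison map for the weight $x^4$, and the credit for this device belongs to them.

Prescribing the variance creates a new difficulty. The support is free, it is not known beforehand to be an interval, and the constraint $K\ge0$ is active outside it. An optimal density $k$ must solve an obstacle problem: $k^{\star(2m-1)}$ has to coincide with a parabola on the support of $k$ and stay above this parabola everywhere else. We construct such a density for every $m$. It turns out to be very different from the usual kernels. For $m\ge3$ it is convex and unbounded, and for $m\ge4$ it is not even square integrable.

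Section 2 defines the criterion, evaluates the known kernels and introduces the conformal map. Section 3 gives the optimal kernels (Theorems 3.1 and 3.2) and their behavior for large $m$ (Theorem 3.3). Some remarks follow in Section 4, and all proofs are in Section 5.

## 2. Definition of the criterion and construction of kernels

### 2.1. Assumptions and preliminaries

For a density $K$ on $\mathbb R$ with finite variance $v$ and Fourier transform $K^*(t)=\int e^{itu}K(u)du$, set

$$T_m(K)=\sqrt{\frac vm}\,\|K_m\|_2^2=\frac{\sqrt{mv}}{2\pi}\int_{\mathbb R}|K^*(t)|^{2m}dt,\qquad C_m=\inf_KT_m(K).\tag{2}$$

The functional $T_m$ is invariant under affine changes of variable. Since $T_m(K)=T_1(K^{\star m})$, the Epanechnikov and Gaussian kernels give

$$\frac3{5\sqrt5}=C_1\le C_m\le\frac1{2\sqrt\pi}.\tag{3}$$

Comte and Genon-Catalot (2012) impose the following conditions.

- (H1) $K$ vanishes on $(-\infty,0)$, has mean 1 and finite variance, and belongs to $\mathbb L^2$.
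- (H2) $\int K_m(u)\,du/u=1+O(1/m)$.
- (H3) $K$ has a finite fourth moment.

Every compactly supported density in $\mathbb L^2$ has an affine image satisfying (H1)–(H3). It suffices to take mean 1 and support in $[1/2,3/2]$.

The statistical meaning of (2) is the usual one. Fix $m$, and let $f$ be $C^2$ near $x$ with $f(x)f''(x)\ne0$. Let $K$ be the density of $1+hZ$, where $Z$ is bounded and centered with variance 1, and assume $T_m(K)<\infty$. With $s=xh/\sqrt m$, Taylor's formula gives, as $h\to0$,

$$\mathbb E(\hat f_m(x)-f(x))^2\sim\frac{f(x)T_m(K)}{ns}+\frac{f''(x)^2s^4}4 .$$

The minimum over $s$ of the right-hand side is $\frac54|f''(x)|^{2/5}(f(x)T_m(K)/n)^{4/5}$. Thus the sample size needed for a given accuracy is proportional to $T_m(K)$.

### 2.2. The classical examples

**Proposition 2.1.** *(i) If $K$ is infinitely divisible, then $T_m(K)\ge1/(2\sqrt\pi)$ for all $m$.*

*(ii) For $m\ge2$, the uniform densities are the only minimizers of $T_m$ among symmetric unimodal densities.*

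So the Gamma and inverse Gaussian kernels never improve on the Gaussian one, and the splines cannot be beaten by a symmetric unimodal $K$.

### 2.3. A conformal map

Throughout, $p=2m$ and $q=2m-1$. For $m\ge3$, put

$$\alpha=\frac2m,\qquad b=\frac\pi2-\frac\pi m,\qquad \omega=\int_0^1(1-s^2)^{m-1}ds,$$

$$P(\zeta)=\int_0^\zeta(1+s^2)^{m-1}ds,\qquad R(\theta)=P(\cot\theta)+i\omega .$$

Thus $R$ is the primitive of $-1/\sin^p\theta$ which vanishes at $i\infty$. We shall see that it has no zero in the half-strip

$$\Sigma=\{\xi+i\eta:\ 0<\xi<\pi/2,\ \eta>0\}.$$

We use the branch of $\arg R$ which equals $\pi/2$ on the side $\xi=\pi/2$.

**Proposition 2.2.** *Let $m\ge3$.*

*(i) For each $\eta>0$, the equation $\arg R(\xi+i\eta)=-3\pi/2$ has a unique solution $\xi=\gamma(\eta)$ in $(0,\pi/2)$. The function $\gamma$ increases from $\gamma(0):=0$ to $b$.*

*(ii) There is a unique conformal map $\Theta$ of $\Pi=\{\operatorname{Re}z>0\}$ onto $\Omega=\{\xi+i\eta:\ \xi>\gamma(|\eta|)\}$ which preserves $(0,+\infty)$ and satisfies $\Theta(z)/z\to1$ at infinity.*

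*(iii) The limit $c=(3/q)\lim_{z\to0}z^3\Theta(z)^{-q}$ exists and is positive. With $t_j=\Theta^{-1}(j\pi)$, we have, for $z\in\Pi$,*

$$\varphi(z):=\prod_{j\ge1}\Big(1-\frac{z^2}{t_j^2}\Big)=a(z)\sin\Theta(z),\qquad a(z)=c^{1/p}z^{-\alpha}\Theta'(z)^{-1/p},\tag{4}$$

*where the powers are positive on $(0,+\infty)$.*

## 3. Optimal kernels

### 3.1. The exponent two

**Theorem 3.1.** *We have $C_2=\sqrt6/9$, and the minimizers of $T_2$ are exactly the uniform densities on intervals.*

The triangular kernel is therefore the most efficient of all convolution squares of densities.

### 3.2. Higher exponents

Our main result is the following.

**Theorem 3.2.** *Let $m\ge3$. Define*

$$k(u)=\frac1\pi\int_0^{+\infty}\varphi(iy)\,\operatorname{Re}\big(\cot\Theta(iy)\big)\cosh(uy)\,dy\quad\text{for }|u|<1,\tag{5}$$

*and $k(u)=0$ otherwise.*

*(i) The integrand in (5) is positive, and $k$ is a density with Fourier transform $\varphi$ and variance $\sigma^2=2\sum_jt_j^{-2}$. As $|u|\uparrow1$,*

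$$k(u)=\frac{c^{1/p}}{2^{\alpha}\Gamma(\alpha)}(1-u^2)^{2/m-1}+o(1).$$

*(ii) For all real $u$, with equality on $[-1,1]$,*

$$k^{\star(2m-1)}(u)\ge\frac c{12\omega}\big((4m+1)\sigma^2-u^2\big).\tag{6}$$

*(iii) The minimizers of $T_m$ are exactly the affine images of $k$, and*

$$C_m=\frac{m^{3/2}\sigma^3c}{3\omega}.\tag{7}$$

By (5), $k$ is analytic on $(-1,1)$ and all its derivatives of even order are positive there.

**Corollary 3.1.** *Let $m\ge2$. Under* (H1)–(H3), *we have $\|K_m\|_2^2\ge C_m\sqrt{m/v}$, and the constant is sharp. Equality is attained within this class if and only if $m\le3$.*

**Remark 3.1.** For a fixed spline kernel, the smoothness of $K_m$ grows with $m$. For the optimal kernels it does not. By (14) below, $|\varphi(t)|^m=\sqrt c\,t^{-2}|\cos(t-\pi/m)|^m+O(t^{-3})$ as $t\to+\infty$. Hence $k^{\star m}$ belongs to the Sobolev space $H^s$ exactly when $s<3/2$, as do the Epanechnikov and triangular kernels.

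### 3.3. Large exponents

**Theorem 3.3.** *As $m\to\infty$, the law $k(u)du$ converges weakly to $\frac12(\delta_{-1}+\delta_1)$. Moreover,*

$$\frac1{\sigma^4}\int u^4k(u)du=1+\frac{8\log m}{15m}+O\Big(\frac1m\Big)$$

*and*

$$C_m=\frac1{2\sqrt\pi}\Big(1-\frac1{8m}+\frac{\log m}{30m^2}+O\Big(\frac1{m^2}\Big)\Big).$$

For the uniform density, the corresponding factor is $1-3/(40m)+O(m^{-2})$. For large $m$, the splines thus achieve three fifths of the possible gain over the Gaussian kernel.

## 4. Discussion and concluding remarks

The best kernel $K$ in (1) is concave on its support for $m=1$, flat for $m=2$ and convex for $m\ge3$, and it tends to a coin toss. As is usual with optimal kernels, the numerical gain is small, since the two bounds in (3) differ by about five percent. The use of the results is to give the exact limit of the method at each exponent.

They also have a reading in information theory. Let $h_2(Y)=-\log\|f_Y\|_2^2$ be the Rényi entropy of order two of a variable $Y$ with density $f_Y$. For i.i.d. variables with a density and variance $v$,

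$$h_2(U_1+\dots+U_m)\le\tfrac12\log(mv)-\log C_m,$$

and Theorems 3.1 and 3.2 give all the cases of equality.

For $m\ge3$, the solution is explicit up to the Riemann map $\Theta$, for which we know no closed form. We have not treated signed kernels of higher order or multivariate kernels.

## 5. Proofs

### 5.1. An optimality criterion

**Lemma 5.1.** *Let $k$ be an even density with variance $\sigma^2$ and Fourier transform $\varphi$. Assume that $\varphi^q$ is integrable, and let $g$ be the continuous version of $k^{\star q}$.*

*(i) If a density $K$ has variance $\sigma^2$ and $\int gK\ge\int gk$, then $T_m(K)\ge T_m(k)$, with equality only for $K=k$.*

*(ii) If $g(u)\ge\lambda-\mu u^2$ on $\mathbb R$, with equality on the support of $k$, then $C_m=\sqrt m\,\sigma(\lambda-\mu\sigma^2)$ and the minimizers of $T_m$ are the affine images of $k$.*

**Proof.** By strict convexity of $|w|^p$ on $\mathbb C$,

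$$|K^*|^p\ge\varphi^p+p\varphi^q(\operatorname{Re}K^*-\varphi),$$

with equality only where $K^*=\varphi$. The last term has integral $2\pi p\int g(K-k)$, which gives (i).

For (ii), we may take $K$ centered with variance $\sigma^2$. Then

$$\int gK\ge\lambda-\mu\sigma^2=\int gk=\frac1{2\pi}\int\varphi^p,$$

and (i) applies. □

### 5.2. Proofs of Theorem 3.1 and Proposition 2.1

Let $g_r$ be the $r$-th convolution power of $k=\frac12\mathbf 1_{[-1,1]}$. We have $g_3(u)=(3-u^2)/8$ for $|u|\le1$. For $1\le|u|\le3$,

$$g_3(u)=\frac{(3-|u|)^2}{16}=\frac{3-u^2}8+\frac{3(|u|-1)^2}{16},$$

and for $|u|>3$ the parabola is negative. Lemma 5.1(ii) with $\sigma^2=1/3$ proves Theorem 3.1.

If $K$ is infinitely divisible, the Lévy–Khinchine formula and the bound $1-\cos s\le s^2/2$ give $|K^*(t)|^2\ge e^{-vt^2}$. This proves Proposition 2.1(i).

For (ii) we use a lifting to $\mathbb R^3$ familiar from Khinchine inequalities (König and Kwapień (2001)). For $r\ge2$, the sum of $r$ independent uniform unit vectors of $\mathbb R^3$ has a radial density $G_r(|\cdot|)$, whose marginal is

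$$g_r(u)=\pi\int_{u^2}^\infty G_r(\sqrt s)\,ds.$$

So $g_r$ is a convex function of $u^2$ if and only if $G_r$ is nonincreasing. This holds for $r=2,3$ by the explicit formulae. It then holds for all $r\ge2$, because convolution preserves radially nonincreasing densities.

An even unimodal density $K$ with variance $1/3$ is the density of a product $LW$ of independent variables, where $W$ is uniform on $[-1,1]$ and $\mathbb EL^2=1$. Jensen's inequality gives $\mathbb Eg_q(LW)\ge\mathbb Eg_q(W)$, and Lemma 5.1(i) concludes. □

### 5.3. Proof of Proposition 2.2

From now on $m\ge3$. We write $\theta=\xi+i\eta$ and set

$$D(\theta)=\omega^{-1}\sin^q\theta\;R(\theta),\qquad F(\theta)=\sin\theta\;D(\theta).$$

**Lemma 5.2.** *We have $D(\theta)=\sum_j\tau_je^{ij\theta}$, where $j=1,3,\dots,q$, the $\tau_j$ are real and $\tau_1>0$. The function $D$ has no zero in $\overline\Sigma$, and*

$$0\le\arg D(\theta)\le\xi\ \text{ on }\overline\Sigma,\qquad0<\arg F(\theta)<\pi/2\ \text{ on }\Sigma.\tag{8}$$

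**Proof.** The function $D$ is a homogeneous polynomial of degree $q$ in $\cos\theta$ and $\sin\theta$. Since $R=O(e^{-p\eta})$ as $\eta\to+\infty$, only positive odd frequencies occur. On the real line $\operatorname{Im}D=\sin^q$, so the $\tau_j$ are the sine coefficients of $\sin^q$. In particular $\tau_1=\frac2\pi\int_0^\pi\sin^p>0$.

Next, $F$ is a polynomial in $e^{2i\theta}$ with $\operatorname{Im}F=\sin^p\ge0$ on the real line. Hence $\operatorname{Im}F>0$ for $\eta>0$. Also $\operatorname{Im}D>0$ on $(0,\pi/2]$ and $D(0)=1/(q\omega)$. So $D$ does not vanish on $\overline\Sigma$.

Take the continuous argument with $\arg D(0)=0$. On the bottom side of $\Sigma$,

$$\cot\arg D=P(\cot\xi)/\omega\ge\cot\xi,$$

so that $0\le\arg D\le\xi$ there. On the left side $D$ is real, so $\arg D=0$. On the right side $D$ is imaginary, so $\arg D=\pi/2$. Finally, $\arg D-\xi\to0$ uniformly as $\eta\to\infty$. The maximum principle gives the first part of (8). The second follows because $0<\arg\sin\theta<\pi/2-\xi$ on $\Sigma$. □

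*Proof of (i).* On $\overline\Sigma\setminus\{0\}$ we have

$$\arg R=\arg D-q\arg\sin\theta,\qquad R'/R=-1/(\omega F).\tag{9}$$

By (8), $\partial_\xi\arg R>0$ and $\partial_\eta\arg R<0$ on $\Sigma$. As $\xi$ goes from $0$ to $\pi/2$, $\arg R$ goes from $-q\pi/2<-3\pi/2$ to $\pi/2$. Hence $\gamma$ is well defined, analytic and increasing. Since $\arg R\ge0$ on the bottom side, $\gamma(0+)=0$.

For large $\eta$,

$$\arg R=p\xi-q\pi/2+\operatorname{Im}\ell(e^{2i\theta}),$$

with $\ell$ analytic near $0$ and $\ell(0)=0$. Therefore $\gamma-b$ and all its derivatives are $O(e^{-2\eta})$.

*Proof of (ii).* The set $\Omega$ is a Jordan domain of the sphere, symmetric about the real axis. A symmetric Riemann map $\Theta:\Pi\to\Omega$ which is increasing on $(0,+\infty)$ is unique up to a dilation of $z$. It extends to a homeomorphism of the closures fixing $0$ and $\infty$. It also extends analytically across $i\mathbb R\setminus\{0\}$, with nonzero derivative.

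At infinity we use the Kellogg–Warschawski theorem: a Riemann map is $C^\infty$, with nonzero derivative, up to any regular $C^\infty$ boundary arc (Pommerenke (1992), Section 3.3). By the decay of $\gamma-b$, the image of $\partial\Omega$ under $\theta\mapsto1/(\theta-b)$ is such an arc near $0$. Apply the theorem to $\zeta\mapsto1/(\Theta(1/\zeta)-b)$. For exactly one choice of the dilation we get, as $z\to\infty$ in $\overline\Pi$,

$$\Theta(z)=z+b+O(|z|^{-1}),\qquad\Theta'(z)=1+O(|z|^{-2}).\tag{10}$$

The constant term is real by symmetry, and it equals $b$ because $\operatorname{Re}\Theta(iy)\to b$. This proves (ii).

We record some bounds for later use. Poisson's formula for the bounded harmonic function $\operatorname{Re}(\Theta(z)-z)$ reads

$$\Theta(t)-t=\frac2\pi\int_0^\infty\operatorname{Re}\Theta(its)\frac{ds}{1+s^2},\qquad t>0.$$

Since $\operatorname{Re}\Theta(iy)$ increases with $y>0$,

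$$\Theta(t)-t\ \text{ increases from }0\text{ to }b,\qquad1\le\Theta'(t)\le\Theta(t)/t.\tag{11}$$

The last inequality is the Schwarz–Pick lemma for $\Theta:\Pi\to\Pi$.

*Proof of (iii).* Let $a_0=z^{-\alpha}(\Theta')^{-1/p}$ and $\varphi_0=a_0\sin\Theta$. For $z=iy$ with $y>0$, the argument of $R(\Theta)$ is constant. By (9), $i\Theta'(iy)$ is then a real multiple of $F(\Theta(iy))$. The multiple is positive, since $\operatorname{Im}\Theta(iy)$ increases. Thus

$$\arg\Theta'=\arg F(\Theta)-\pi/2=-2\pi+p\arg\sin\Theta .$$

The branches agree because all three expressions tend to $0$ as $y\to\infty$. It follows that

$$\arg a_0(iy)=-\arg\sin\Theta(iy).\tag{12}$$

So $\varphi_0(iy)>0$. By reflection, $\varphi_0$ extends to an even analytic function on $\mathbb C\setminus\{0\}$.

In the same way, $M=P(\cot\Theta)=R(\Theta)-i\omega$ is real on the real axis and imaginary on the imaginary axis. It extends to an odd meromorphic function on $\mathbb C\setminus\{0\}$, with

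$$M'=-\Theta'/\sin^p\Theta=-1/(z^4\varphi_0^p).$$

As $z\to0$ in $\overline\Pi$ we have $M\sim\Theta^{-q}/q\to\infty$, so $0$ is a pole of $M$. Along a small quarter circle from $\varepsilon$ to $i\varepsilon$, the argument of $M+i\omega=R(\Theta)$ goes from $o(1)$ to $-3\pi/2$. The pole therefore has order three.

This shows that $c$ exists and is positive, and that $M\sim c/(3z^3)$. It also shows that $\varphi_0$ is entire, with $\varphi_0(0)=c^{-1/p}$. By (10), $\varphi_0(z)=O(e^{|\operatorname{Im}z|})$. Its zeros are the points $\pm t_j$, and they are simple. Hadamard's theorem gives (4). We note that

$$M'(z)=-\frac c{z^4\varphi(z)^p}.\tag{13}$$

This completes the proof. □

### 5.4. Proof of Theorem 3.2

#### 5.4.1. The density

By (4) and (10), as $t\to+\infty$,

$$\varphi(t)=c^{1/p}t^{-\alpha}\cos(t-\pi\alpha/2)+O(t^{-\alpha-1}).\tag{14}$$

Let

$$w(u)=\frac{c^{1/p}}{2^{\alpha}\Gamma(\alpha)}(1-u^2)^{\alpha-1}\mathbf 1_{|u|<1}.$$

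By the asymptotics of the Bessel function $J_{\alpha-1/2}$, the transform $w^*$ also satisfies (14). So $\varphi-w^*$ is integrable, bounded on $\mathbb R$ and of exponential type at most 1. By the Paley–Wiener theorem, $\varphi=k^*$ for a function $k$ such that $k-w$ is continuous on $\mathbb R$ and vanishes outside $(-1,1)$.

It remains to identify $k$ with (5). For $|u|<1$, Fourier inversion gives the improper integral

$$\pi k(u)=\operatorname{Im}\int_0^\infty a(t)e^{i\Theta(t)}\cos(ut)\,dt .$$

In the first quadrant, the integrand is $O(|z|^{-3/q})$ near $0$, because $a=\varphi/\sin\Theta$. It is $O(|z|^{-\alpha}e^{-(1-|u|)\operatorname{Im}z})$ at infinity. By Jordan's lemma, we may move the path to the positive imaginary axis. Since $ae^{i\Theta}=\varphi\,(\cot\Theta+i)$, we obtain (5).

Finally,

$$\operatorname{Re}\cot(\xi+i\eta)=\frac{\sin2\xi}{\cosh2\eta-\cos2\xi}>0\quad\text{on }\Sigma.$$

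So $k>0$ on $(-1,1)$. Its mass is $\varphi(0)=1$ and its variance is $-\varphi''(0)=2\sum t_j^{-2}$. This proves (i).

#### 5.4.2. Equality on $[-1,1]$

Let $g=k^{\star q}$ and $H=\varphi^q(M+i\omega)/\omega$. We have $H=a^qD(\Theta)$ on $\overline\Pi\setminus\{0\}$, and $H(-\bar z)=-\overline{H(z)}$. Hence the only singularity of $H$ is a triple pole at $0$, and

$$|H(z)|\le C|z|^{\alpha-4}e^{-\operatorname{Im}z}\qquad(\operatorname{Im}z\ge0,\ |z|\ge1).\tag{15}$$

Let $\Gamma_+$ and $\Gamma_-$ be the real line indented above and below $0$. Since $H(z)+H(-z)=2i\varphi(z)^q$,

$$4\pi i\,g(u)=\int_{\Gamma_+}H(z)e^{-iuz}dz+\int_{\Gamma_-}H(z)e^{iuz}dz .$$

For $|u|\le1$, the integrals of $H(z)e^{\pm iuz}$ over $\Gamma_+$ vanish by (15). Thus $g(u)=\frac12\operatorname{Res}_{z=0}H(z)e^{iuz}$.

From (13) and $\varphi(z)=1-\sigma^2z^2/2+O(z^4)$, we get

$$M(z)=\frac c{3z^3}+\frac{cp\sigma^2}{2z}+O(z),\qquad\omega H(z)=\frac c{3z^3}+\frac{c(4m+1)\sigma^2}{6z}+O(1).$$

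Computing the residue gives equality in (6) for $|u|\le1$.

Let $V(u)$ be the left-hand side of (6) minus its right-hand side. It is even, and we must show that $V\ge0$ on $(1,+\infty)$. As $t^2\varphi(t)^q=O(t^{\alpha-2})$ is integrable, $V$ is of class $C^2$. Since it vanishes on $[-1,1]$, we have $V(1)=V'(1)=V''(1)=0$ and

$$\pi V(u)=\int_0^\infty\varphi(t)^q\Big(\cos ut-1+\frac{u^2t^2}2\Big)dt.\tag{16}$$

#### 5.4.3. The inequality for $1<u<3$

We show that $V'''>0$ on this interval. By (14), $t^3\varphi(t)^q$ is, at infinity, the sum of an integrable function and of $t^{\alpha-1}$ times a trigonometric polynomial with odd frequencies. Therefore

$$\pi V'''(u)=\int_0^\infty t^3\varphi(t)^q\sin(ut)\,dt,$$

where the improper integral converges locally uniformly in $u\in(1,3)$.

Let $A=z^3a^q$, which is bounded near $0$. The integrand is the imaginary part of

$$\Phi(z)=\big(z^3H-\tau_1Ae^{i\Theta}\big)\sin uz+\tau_1A\,e^{iuz}\sin\Theta .$$

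The first bracket equals $A\sum_{j\ge3}\tau_je^{ij\Theta}$. So, at infinity in the first quadrant,

$$\Phi(z)=O\big(|z|^{\alpha-1}e^{-\min(3-u,\,u-1)\operatorname{Im}z}\big).$$

Jordan's lemma gives $\pi V'''(u)=\int_0^\infty\operatorname{Re}\Phi(iy)\,dy$.

On the imaginary axis $z^3H$ is real, and hence

$$\operatorname{Re}\Phi(iy)=\frac{\tau_1}2\Big(e^{uy}\operatorname{Im}(Ae^{i\Theta})-e^{-uy}\operatorname{Im}(Ae^{-i\Theta})\Big).$$

By (12) and (9), on the positive imaginary axis,

$$\arg A=3\pi/2-q\arg\sin\Theta=-\arg D(\Theta).$$

With $\xi=\operatorname{Re}\Theta(iy)\in(0,\pi/2)$, the bound (8) yields

$$\arg(Ae^{i\Theta})\in[0,\xi],\qquad\arg(Ae^{-i\Theta})\in[-2\xi,-\xi].$$

Thus $\operatorname{Re}\Phi(iy)>0$. So $V'''>0$, and consequently $V>0$, on $(1,3)$.

#### 5.4.4. The inequality for $u\ge3$

In this range we show that the central lobe of $\varphi$ outweighs all the others. Put

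$$I=\int_0^{t_1}t^4\varphi(t)^qdt,\qquad S=\int_{t_1}^\infty|\varphi(t)|^qdt .$$

**Lemma 5.3.** *For all $m\ge3$, we have $I>12S$.*

**Proof.** The function $z^4\varphi H$ is entire, vanishes at $\pm t_1$, and is bounded in the closed upper half-plane. Its quotient by $z^2-t_1^2$ therefore has integral zero on $\mathbb R$. Take imaginary parts and use $0\le\varphi(t)\le1-t^2/t_1^2$ on $[0,t_1]$. We get

$$\int_{t_1}^\infty\frac{t^4\varphi^p}{t^2-t_1^2}dt=\int_0^{t_1}\frac{t^4\varphi^p}{t_1^2-t^2}dt\le\frac I{t_1^2}.$$

On $(t_1,\infty)$, the function $r(t)=4t_1^2(t^2-t_1^2)/t^4$ takes values in $(0,1]$ and has integral $8t_1/3$. By Hölder's inequality,

$$S^p\le\Big(\int_{t_1}^\infty\frac{\varphi^p}r\Big)^q\int_{t_1}^\infty r^q\le\Big(\frac I{4t_1^4}\Big)^q\,\frac{8t_1}3 .$$

By (11), $t_1\ge\pi-b=\frac\pi2(1+\frac2m)$. We also have $\pi^4/4>24$, $4q-1\ge6m$ and $(1+2/m)^{2m}\ge5$. Hence

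$$\Big(\frac IS\Big)^p\ge\frac3{4\pi}\,24^q\Big(1+\frac2m\Big)^{4q-1}I\ge\frac{375}{96\pi}\,24^pI>24^pI .$$

As $k$ is a density on $[-1,1]$, we have $\varphi(t)\ge\cos t$ on $[0,\pi/2]$. Therefore, for $m\ge3$,

$$I\ge\int_0^{\pi/2}\sin^5t\,\cos^qt\,dt=\frac1{m(m+1)(m+2)}\ge2^{-p}.$$

It follows that $(I/S)^p>12^p$. □

If $u^2\ge(4m+1)\sigma^2$, the right-hand side of (6) is nonpositive and there is nothing to prove. So let $9\le u^2\le(4m+1)\sigma^2$. Subtracting $\pi u^2V(1)=0$ from (16) gives

$$\pi V(u)=\int_0^\infty\varphi(t)^q\chi(t)\,dt,\qquad\chi(t)=u^2(1-\cos t)-(1-\cos ut).$$

For all $t$,

$$|\chi(t)|\le2u^2,\qquad\chi(t)\ge\frac{(u^4-u^2)t^4}{24}-\frac{u^6t^6}{720}.$$

On $(0,t_1)$, the product in (4) shows that $-\varphi'/\varphi\ge\sigma^2t$. Integrating by parts, we deduce that

$$5I=-q\int_0^{t_1}t^5\varphi^{q-1}\varphi'\,dt\ge q\sigma^2\int_0^{t_1}t^6\varphi^q\,dt.$$

Moreover $u^2/(6q\sigma^2)\le(4m+1)/(6q)<4/9$. Using the lower bound for $\chi$ on $(0,t_1)$ and the bound for $|\chi|$ beyond $t_1$, we conclude that

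$$\frac{\pi V(u)}{u^2}\ge\frac I{24}\Big(u^2-1-\frac{u^4}{6q\sigma^2}\Big)-2S\ge\frac I{24}\Big(\frac59u^2-1\Big)-2S\ge\frac I6-2S>0 .$$

This proves (ii). Part (iii) follows from Lemma 5.1(ii). □

### 5.5. Proof of Corollary 3.1

The inequality is the definition of $C_m$. Convolve the optimal density with the uniform density on $[-\varepsilon,\varepsilon]$. The result is bounded and compactly supported, so it has an affine image satisfying (H1)–(H3). Its Fourier transform is bounded in modulus by $|\varphi|$, and its variance tends to $\sigma^2$ as $\varepsilon\to0$. Hence $C_m$ is sharp.

By uniqueness, equality is attained if and only if the optimal density belongs to $\mathbb L^2$. By Theorems 3.1 and 3.2(i), this means $m\le3$. □

### 5.6. Proof of Theorem 3.3

All implied constants are now absolute. Let $Y$ have density $k$, and put $\rho=(\log m)/m$. Since $k$ increases on $(0,1)$, we have $1/3\le\sigma^2\le1$ and $k(u)\le1/(1-|u|)$. As $\omega\asymp m^{-1/2}$, relations (3) and (7) give $c\asymp m^{-2}$. By (11), $1\le\Theta'\le3/2$ on $[\pi,\infty)$. Thus

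$$\log a(t)=-\rho-\frac2m\log t+O\Big(\frac1m\Big),\qquad t\ge\pi.\tag{17}$$

*The limit law.* The point $s=\Theta^{-1}(3\pi/2)$ lies in $[\pi,3\pi/2]$, and $\varphi(s)=-a(s)\to-1$. Every limit in law $Y_0$ of a subsequence of $Y$ therefore satisfies $s_0|Y_0|=\pi$ almost surely, for some $s_0\in[\pi,3\pi/2]$. The bound on $k$ excludes atoms in $(-1,1)$, so $|Y_0|=1$. By symmetry, this proves the weak convergence. In particular $\sigma\to1$.

*The fourth moment.* By (11), $(j-\frac12)\pi\le t_j\le j\pi$. Let $d=t_1-\pi/2$. Comparing $\sigma^2=2\sum t_j^{-2}$ with $1=2\sum((j-\frac12)\pi)^{-2}$ term by term, we see that $d=O(1-\sigma^2)$. In particular $d\to0$.

Again by (11), $\pi/2-d\le\Theta(j\pi)-j\pi\le\pi/2$ for all $j\ge1$. So (4) and (17) give

$$\varepsilon_j:=1-(-1)^j\varphi(j\pi)=\rho+O\Big(\frac{1+\log j}m+d^2\Big).$$

The Fourier series of $1-u^2$ and $(1-u^2)^2$ on $[-1,1]$ yield

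$$1-\sigma^2=\frac4{\pi^2}\sum_{j\ge1}\frac{\varepsilon_j}{j^2},\qquad\mathbb E(1-Y^2)^2=\frac{48}{\pi^4}\sum_{j\ge1}\frac{\varepsilon_j}{j^4}.$$

The first identity gives $d=O(\rho+d^2)$. Since $d\to0$, it follows that $d=O(\rho)$ and $1-\sigma^2=O(\rho)$. The second identity then gives

$$\Delta:=\frac{\mathbb EY^4}{\sigma^4}-1=\frac{\mathbb E(1-Y^2)^2-(1-\sigma^2)^2}{\sigma^4}=\frac8{15}\rho+O\Big(\frac1m\Big).$$

*The constant.* We have $2\sqrt\pi\,C_m=\sigma\sqrt{m/\pi}\int_{\mathbb R}\varphi^p$. By (4), (11) and the substitution $\theta=\Theta(t)$,

$$\int_{t_1}^\infty\varphi^p\,dt\le c\int_\pi^\infty\frac{\sin^p\theta}{(\theta-\pi/2)^4}\,d\theta=O(m^{-5/2}).$$

For $|t|\le\sigma t_1$, the product in (4) gives $0\le\varphi(t/\sigma)\le e^{-t^2/2}$. Since $|Y/\sigma|\le\sqrt3$, we also have, uniformly for $|t|\le1/2$,

$$\log\varphi(t/\sigma)=-\frac{t^2}2+\frac{(\Delta-2)t^4}{24}+O(t^6).$$

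Laplace's method now yields

$$2\sqrt\pi\,C_m=1+\frac{\Delta-2}{16m}+O(m^{-2}).$$

Inserting the value of $\Delta$ completes the proof. □
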